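\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathptmx,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Fitting a Prefix-Free Decompressor into Every Optimal Plain Domain Takes an Oracle of Complexity About $\log\log^* n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M.~Andreev, I.~Razenshteyn, and A.~Shen found an optimal plain decompressor whose domain includes no domain of an optimal prefix-free one. We show how far this example can be strengthened in two directions. First, let the prefix-free decompressor use an oracle, and compare it with the unrelativized prefix complexity. One optimal plain decompressor withstands every oracle that cannot compute, given $n$, a string of length at most $n$ and complexity at least $\log\log^* n-O(1)$. None withstands an oracle that can reach $\log\log^* n+11\log\log\log^* n$. Second, let $\eta<1$ be a computable non-increasing function with non-negative rational values. Without oracles, all optimal prefix-free domains can be excluded by prohibiting, in a decidable way, at most a fraction $\eta(n)$ of the strings of each length $n$ if and only if $\sum_k\eta(T_k)=\infty$, where $T_k$ is the tower of $k$ twos.
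\end{abstract}

\section{Introduction}

A \emph{decompressor} is a computable partial function $D$ from binary strings to binary strings, and $C_D(x)$ is the least length $l(p)$ of a string $p$ with $D(p)=x$. A decompressor that minimizes $C_D$ up to an additive constant is an \emph{optimal plain} decompressor. If only decompressors with prefix-free domains compete, we get \emph{optimal prefix-free} decompressors and the prefix complexity $K(x)$. (See~\cite{suv} for the background.)

Calude, Nies, Staiger, and Stephan~\cite{cnss} asked whether an optimal prefix-free domain can be found inside every optimal plain domain. Andreev, Razenshteyn, and Shen~\cite{ars} showed that it cannot. They built a decidable set that has at least a third of the strings of each length and includes no optimal prefix-free domain, and they observed that a decidable set of this density always includes an optimal plain domain. They also noted that a third can be raised to a half.

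The obstacle in this example is one of timing. There would be enough room for all descriptions if we knew their lengths in advance and could place the short ones first. How much outside help is really needed? Say that an oracle $X$ \emph{repairs} a set $S$ if there is an $X$-computable partial function $D$ whose domain is a prefix-free subset of $S$ and for which
$$
C_D(x)\le K(x)+O(1).
$$
Here and below $K$ is \emph{not} relativized. (If it were, the proof in~\cite{ars} would relativize and no oracle would help.) Say that $X$ \emph{produces complexity $h$} if there is an $X$-computable sequence of strings $z_n$ such that $l(z_n)\le n$ and $K(z_n)\ge h(n)-O(1)$ for all large $n$. Logarithms are binary, and we put
$$
T_0=1,\qquad T_{k+1}=2^{T_k},\qquad \log^* n=\min\{k\mid T_k\ge n\},\qquad \lambda(n)=\log\log^* n .
$$

\begin{theorem}\label{thm:oracle}
\textup{(a)} There is an optimal plain decompressor such that every oracle that repairs its domain produces complexity $\lambda(n)$.

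\textup{(b)} Every oracle that produces complexity $\lambda(n)+11\log\lambda(n)$ repairs the domain of every optimal plain decompressor.
\end{theorem}

Thus the oracles that remove the obstacle are described with logarithmic precision; we do not close the remaining gap. Part~(a) contains the theorem of~\cite{ars}: for a computable sequence $z_n$ and $n=T_{2^r}$ we have $\lambda(n)=r$ but $K(z_n)=O(\log r)$.

Oracles that find complex strings were studied by Kjos-Hanssen, Merkle, and Stephan~\cite{kms}. They proved that finding $n$-bit strings of plain complexity at least $n$ is equivalent to PA-completeness, and that finding such strings with no bound on the length is equivalent to computing a diagonally non-computable function. Many different levels lie between these two~\cite{hudelson,km}, and Theorem~\ref{thm:oracle} locates the question of~\cite{cnss} among them. Oracles that match $K$ by a \emph{total} compression function are studied in~\cite{gmn}. Our task is different: it needs no oracle at all until the domain is restricted.

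The other way to strengthen the example is to make the set denser. It turns out that one half is not the limit, and here the answer is exact.

\begin{theorem}\label{thm:density}
Let $\eta$ be a computable non-increasing function with rational values in $[0,1)$. The following are equivalent:

\textup{(i)} every decidable set that omits at most $\eta(n)2^n$ strings of length $n$, for each $n$, includes the domain of an optimal prefix-free decompressor;

\textup{(ii)} $\sum_k\eta(T_k)<\infty$.
\end{theorem}

For instance, a counterexample may have density $1-1/\log^* n$ at all large lengths $n$, but it cannot have density $1-1/(\log^* n)^2$.

We use two standard facts~\cite{suv}. The \emph{coding theorem} says that $q(x)=O(2^{-K(x)})$ for every non-negative lower semicomputable function $q$ with a finite sum. The \emph{Kraft--Chaitin lemma} provides an algorithm that receives natural numbers $a_1,a_2,\ldots$ one by one and, as long as $\sum 2^{-a_i}\le1$, answers with pairwise incomparable strings of these lengths.

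As in~\cite{ars}, it helps to think of Alice, who requests lengths, and Bob, who must answer with incomparable allowed strings. His long answers make short strings unusable, so he has to hold some space in reserve. One reserve can serve exponentially many lengths, so about $\log^* n$ reserves are needed for the lengths up to $n$, and one of them has measure $O(1/\log^* n)$. By keeping so little, Bob in effect asserts that some length will never be in great demand, that is, has complexity at least $\lambda(n)-O(1)$. This gives part~(a).

For part~(b) we must turn arbitrary strings of very small complexity into a strategy. Bob reads these strings as \emph{bit positions}, and writes his Kraft--Chaitin addresses into those positions. The density of a set can change noticeably at only a few positions as the bits are revealed. So positions that are hard to describe are harmless for most requests.

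Section~\ref{sec:construction} contains the counterexamples and Section~\ref{sec:allocation} contains the strategies for Bob.

\section{Construction}
\label{sec:construction}

\subsection*{Statement of the lemma}

\begin{lemma}\label{lem:set}
For every $\eta$ as in Theorem~\ref{thm:density} there is a decidable set $A$ that omits at most $\eta(n)2^n$ strings of each length $n$ and has the following properties.

\textup{(1)} If $\eta\equiv1/2$, then every oracle that repairs $A$ produces complexity $\lambda(n)$.

\textup{(2)} If $\sum_k\eta(T_k)=\infty$, then $A$ includes no domain of an optimal prefix-free decompressor.
\end{lemma}

Property~(2) is the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:density}. Property~(1) gives Theorem~\ref{thm:oracle}(a) by the recoding from~\cite{ars}: take any optimal plain decompressor and replace the $i$th string of length $n$ in its domain by the $i$th string of length $n+1$ in $A$. (Here the $i$th string is taken in the lexicographic order of $\{0,1\}^n$ and of $A\cap\{0,1\}^{n+1}$, respectively.)

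\subsection*{Constructing $A$}

Let $\Omega$ be the space of infinite binary sequences with the uniform measure $\mu$. The \emph{interval} $I_p$ consists of all extensions of the string $p$. A subset of $\Omega$ \emph{has level $m$} if it is a union of intervals $I_p$ with $l(p)=m$; it then has every greater level as well. Strings in $A$ are \emph{allowed}.

Following~\cite{ars}, we try all possible prohibitions in turn. We also keep track of how soon each of them occurs. Put
$$
m_0=1,\qquad M_k=2^{2^{m_k}},\qquad m_{k+1}=2^{M_k}m_k,\qquad \eta_k=\eta(m_{k+1}).
$$
Then $m_{k+1}\ge16m_k$ and $m_k\le T_{4k}$. The lengths in $(m_k,m_{k+1}]$ form \emph{storey $k$}. It splits into $M_k$ \emph{blocks} of the form $(l,2l]$, which we match with the $M_k$ sets of level $m_k$. Let $B$ be the set matched with a block. If $\mu(B)\le\eta_k$, the block \emph{prohibits $B$}: a string $p$ whose length is in the block is allowed exactly when $I_p\cap B=\varnothing$. Otherwise the block prohibits the empty set. All strings of lengths $0$ and $1$ are allowed.

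The set $A$ is decidable, and it has the required density because $\eta$ is non-increasing.

\subsection*{Density}

Let $D$ be a partial function whose domain is a prefix-free subset of $A$, and assume $C_D\le K+O(1)$. We call the elements of the domain \emph{descriptions}. For a block $(L/2,L]$, let $u(L)$ be the sum of $2^{-l(p)}$ over the descriptions whose lengths are in this block. We need a version of a well-known counting bound.

\begin{lemma}\label{lem:count}
$u(L)\ge2^{-K(L)-O(1)}$ for all blocks with sufficiently large $L$.
\end{lemma}

\begin{proof}
A string $x$ of length $L-K(L)-d$ has a prefix-free code made of a self-delimiting code of $d$, a shortest prefix-free code of $L$, and the bits of $x$. Hence $K(x)\le L-d+O(\log d)$. For a suitable constant $d$ all these strings satisfy $C_D(x)\le L$, so there are at least $2^{L-K(L)-d}$ descriptions of length at most $L$. Fewer than $2^{L/2+1}$ of them have length at most $L/2$. Since $K(L)=O(\log L)$, for large $L$ at least $2^{L-K(L)-d-1}$ descriptions lie in the block. Each contributes at least $2^{-L}$.
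\end{proof}

Fix an enumeration of the graph of $D$. Let $P_k(s)$ be the union of all intervals $I_v$ with $l(v)=m_k$ that meet the interval of some description enumerated by step $s$. Let $F_k(s)=\Omega\setminus P_k(s)$ be the \emph{free} part. The set $P_k(s)$ grows with $s$ and eventually stabilizes, and $P_{k+1}(s)\subset P_k(s)$. Since the domain is prefix-free,
\begin{equation}\label{eq:free}
I_p\subset F_{k+1}(s)\quad\text{for every description $p$ with $l(p)\le m_{k+1}$ that appears after step $s$.}
\end{equation}
Write $F_k$ for the final value of $F_k(s)$. The next statement is the density lemma of~\cite{ars}.

\begin{lemma}\label{lem:dens}
If $\eta\equiv1/2$, then $\mu(F_k)<1/2$ for all $k$.
\end{lemma}

\begin{proof}
Otherwise every later storey has a block that prohibits $\Omega\setminus F_k$. By Lemma~\ref{lem:count} one of these blocks contains a description. Its interval lies in $F_k$, contrary to the definition of $F_k$.
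\end{proof}

\subsection*{Finding a complex string}

We now prove property~(1). Let $\eta\equiv1/2$, and let the enumeration of $D$ be $X$-computable. Consider a block $(L/2,L]$ of storey $k$ that prohibits $B$. Let $u_s(L)$ be the part of the sum $u(L)$ seen by step $s$, and put
$$
v_s(L)=u_s(L)+\mu\bigl(F_{k+1}(s)\setminus B\bigr).
$$
This rational number is $X$-computable. By~\eqref{eq:free}, $u(L)\le v_s(L)$ for every $s$.

By Lemma~\ref{lem:dens}, some block $(L_k/2,L_k]$ of storey $k$ prohibits exactly $F_k$. For all large $s$,
$$
v_s(L_k)=u(L_k)+\mu(F_{k+1}\setminus F_k).
$$
The sum of the right-hand sides over $k$ is at most $2$, because the intervals of the descriptions are disjoint and the sets $F_k$ increase. So for every $N\ge1$ there are a step $s$ and a block $(L/2,L]$ in one of the storeys $N,\ldots,2N-1$ such that $v_s(L)\le2/N$.

The oracle can search for such a pair. Whichever pair it finds, we have $u(L)\le2/N$, and for large $N$ Lemma~\ref{lem:count} gives
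$$
K(L)\ge\log N-O(1),\qquad\text{while}\qquad L\le m_{2N}\le T_{8N}.
$$
Given a large $n$, take $N=\lfloor(\log^* n-1)/8\rfloor$ and let $z_n$ consist of $L$ zeros. Then $l(z_n)<n$ and $K(z_n)\ge\lambda(n)-O(1)$, as required.

\subsection*{Splitting the task}

We turn to property~(2). Assume that the series diverges and that $D$ and its enumeration are computable. Lemma~\ref{lem:dens} is no longer available, so Alice has to use up the free space herself.

She plays a separate game for each $c\ge1$, running the enumeration of $D$ from the beginning. To make a \emph{request of length $L$}, she takes a string $x$ that has no description yet, sets $q_c(x)=2^{c-L}$, and continues the enumeration until $x$ gets a description of length at most $L$. The \emph{cost} of the request is $2^{-L}$. We shall give a strategy, computable uniformly in $c$, such that
\begin{quote}
the total cost is at most $2^{-2c}$, and some request is never answered.
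\end{quote}
This yields a contradiction, as in~\cite{ars}. Indeed, $q=\sum_cq_c$ is lower semicomputable and has sum at most $1$. Hence a string requested with length $L$ in game $c$ has $C_D(x)\le L-c+O(1)$, and for large $c$ all requests are answered.

A \emph{batch} in a block $(l,2l]$ consists of $2^{l+2}$ successive requests of length $2l$. It costs $2^{2-l}$. If it is completed, fewer than $2^{l+1}$ of the answers have length at most $l$. So the answers whose lengths are in the block have intervals of total measure at least half the cost of the batch.

\subsection*{Strategy for Alice}

Put $\theta=2^{-2c}/5$. Since $\eta_k\ge\eta(T_{4k+4})$ and $\eta$ is non-increasing, the sum of $\eta_k$ over even $k$ diverges. Alice finds even numbers $a<a'$ such that
$$
2^{1-a}\le\theta,\qquad \theta\,(\eta_a+\eta_{a+2}+\dots+\eta_{a'})>1.
$$
She plays rounds $k=a',a'-2,\ldots,a$, in this order. We write $P_i$ for the current value of $P_i(s)$. Let $Q$ and $Q'$ be the values of $P_k$ and $P_{k+1}$ at the start of round $k$. Then $Q'\subset Q\subset P_{k-1}$ throughout the round.

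\begin{itemize}
\item If $\mu(Q\setminus Q')\ge\theta\eta_k$, the round is \emph{idle} and ends at once.
\item Otherwise it is \emph{active}. As long as the set $B=P_{k-1}\setminus Q$ has measure at most $\eta_k$, Alice runs a batch in a block of storey $k$ that prohibits $B$, and then recomputes $B$.
\end{itemize}
The required block exists because $B$ has level $m_k$.

\subsection*{Why Alice wins}

Consider a completed batch in an active round $k$, and its answers whose lengths are in the block. If the interval of one of them is not contained in the set $P_{k-1}$ as it was before the batch, then $P_{k-1}$ has grown. This happens at most $2^{m_{k-1}}$ times. Otherwise all these intervals lie in $P_{k-1}\setminus B=Q$, and by~\eqref{eq:free} they lie outside $Q'$. So the batches of this second kind together cost at most $2\mu(Q\setminus Q')\le2\theta\eta_k$. Allowing for one unfinished batch, we see that the round costs at most
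$$
2\theta\eta_k+(2^{m_{k-1}}+1)\,2^{2-m_k}\le2\theta\eta_k+2^{-k}.
$$
In particular it has finitely many batches, so it ends unless some request is never answered.

The \emph{gain} of a finished round $k$ is $\mu(P_{k-1})$ at its end minus $\mu(P_{k+1})$ at its start. The gains telescope, so their sum is at most $1$. An idle round gains at least $\theta\eta_k$, and an active one gains more than $\eta_k$. By the choice of $a$ and $a'$, not all rounds can finish. Thus some request is never answered.

The same bound on gains shows that the sum of $\eta_k$ over finished active rounds is at most $1$. With the unfinished round it is at most $2$. So the total cost is at most $4\theta+2^{1-a}\le5\theta=2^{-2c}$. Lemma~\ref{lem:set} is proved.

\section{Allocation}
\label{sec:allocation}

\subsection*{Statement of the task}

Let $A$ now be any decidable set, and let $\delta\in(0,1]$ be rational. Write $V_n$ for the union of the intervals $I_p$ over $p\in A\cap\{0,1\}^n$. Call $n$ \emph{rich} if $\mu(V_n)\ge\delta$. We assume that the rich lengths occur with bounded gaps.

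The domain $S$ of an optimal plain decompressor includes such a set. Indeed, for some constant $d$ and all $m$, every string of length $m+1$ has a description of length at most $m+d$. Hence $S$ has at least $2^m$ strings with lengths in $[m,m+d]$, and at one of these lengths it has density at least $\delta=2^{-d}/(d+1)$. Split the lengths into consecutive groups of size $d+1$. For each group, enumerate $S$ until some length in the group reaches density $\delta$, and put the strings found at that length into $A$.

Fix an optimal prefix-free decompressor $U$ and a number $b$, to be chosen later. Whenever a string $q$ appears in the domain of $U$, Bob receives a \emph{request} for the least rich length $n\ge l(q)+b$. Its \emph{weight} is $2^{-n}$. Let $w_b(n)$ be the total weight of all requests for $n$. This function is lower semicomputable uniformly in $b$, and
$$
\sum_nw_b(n)\le2^{-b}.
$$
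Bob \emph{serves} the request by choosing $p\in A$ of length $n$ whose interval is disjoint from those chosen earlier, and he sets $D(p)=U(q)$. If all requests are served, the domain of $D$ is a prefix-free subset of $A$ and $C_D\le K+O(1)$. So it is enough to serve all requests for some $b$, computably for Theorem~\ref{thm:density} and $X$-computably for Theorem~\ref{thm:oracle}(b).

\subsection*{Reserves}

Put $t_0=32$ and $t_{k+1}=2^{t_k/4}$. These numbers are powers of two, and $t_k\ge32T_k$ by induction. The lengths in $[t_k,t_{k+1})$ form \emph{scale $k$}. We write $\mu(V\mid Z)=\mu(V\cap Z)/\mu(Z)$.

\begin{lemma}[Reserve]\label{lem:reserve}
Let $\alpha\in(0,1]$ be rational, let $\gamma=\alpha^3/64$, and let $k$ be so large that $32\cdot2^{-t_k/4}\le\alpha^2$. Suppose we are given a set $Z$ of level $t_k$, an integer $g\ge1$, and a rational $\rho\in(0,1]$ with $\rho\mu(Z)/g\ge2^{-t_k/2}$. Call $n$ \emph{suitable} if it lies in one of the scales $k,\ldots,k+g-1$ and $\mu(V_n\mid Z)\ge\alpha$.

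Then one can effectively find a set $Z'\subset Z$ of level $t_{k+g-1}$ with $\mu(Z')\le\rho\mu(Z)$, and an algorithm that serves requests for suitable lengths by disjoint intervals inside $Z'$. The algorithm can get stuck only after it has served total weight at least $\gamma\rho\mu(Z)/g$.
\end{lemma}

\begin{proof}
Put $\sigma=\alpha\rho\mu(Z)/(2g)$ and $\tau=2^{-3t_k/4}$. The assumptions give $2\tau\le\alpha\sigma/8$. For $i=k,\ldots,k+g-1$ we choose disjoint sets $Z_i\subset Z$ of level $t_i$ and measure at most $\sigma$. Their union will be $Z'$.

Let $Y$ be what remains of $Z$ when we come to $i$. For suitable $n$ we have $\mu(V_n\cap Y)\ge\alpha\mu(Z)-g\sigma\ge\alpha\mu(Z)/2$. Call the intervals $I_v\subset Y$ with $l(v)=t_i$ \emph{cells}. Let $G_n$ be the union of the cells in which $V_n$ has density at least $\alpha/4$. Then $\mu(G_n)\ge\alpha\mu(Z)/4$. Note also that any $t_{i+1}$ cells have total measure at most $\tau$.

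Assign a variable $x_I\in[0,1]$ to each cell $I$ and require
$$
\sum_Ix_I\mu(I)\le\sigma,\qquad
\sum_{I\subset G_n}x_I\mu(I)\ge\alpha\sigma/4\quad\text{for all suitable $n$ in scale $i$.}
$$
The constant values $x_I=\sigma/\mu(Z)$ satisfy these inequalities. There are at most $t_{i+1}$ inequalities, so a vertex of the resulting polytope has at most $t_{i+1}$ coordinates other than $0$ and $1$. Find a vertex, and let $Z_i$ be the union of the cells with $x_I=1$. Then $\mu(Z_i)\le\sigma$, and $\mu(Z_i\cap G_n)\ge\alpha\sigma/4-\tau$ for all suitable $n$ in scale $i$.

Each suitable length $n$ in scale $i$ has at most one current cell, and its requests are served by the allowed strings of length $n$ in this cell. When it needs a string and has none left, it abandons its cell and takes a cell of $Z_i\cap G_n$ that no length has taken before.

The algorithm gets stuck only if all these cells have been taken. The current cells of scale $i$ have total measure at most $\tau$. So the abandoned ones then have measure at least $\alpha\sigma/4-2\tau\ge\alpha\sigma/8$. At least a fraction $\alpha/4$ of each abandoned cell has been used. Hence the weight already served is at least $\alpha^2\sigma/32=\gamma\rho\mu(Z)/g$.
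\end{proof}

\subsection*{The case of few prohibited strings}

We can now prove (ii)$\Rightarrow$(i) in Theorem~\ref{thm:density}. With $\delta=1-\eta(0)$ all lengths are rich. Let $d_k$ be the largest integer such that $2^{-d_k}\ge2\eta(t_k)+2^{-k}$. Then $d_k\le k\le t_k/2$, and $\sum_k2^{-d_k}<\infty$ by~(ii). If $Z$ is any interval of measure $2^{-d_k}$, then $\mu(V_n\mid Z)\ge1/2$ for all $n$ in scale $k$. So for large $k$ Lemma~\ref{lem:reserve} applies to $Z$ with $\alpha=1/2$ and $g=\rho=1$, and all lengths of the scale are suitable.

Choose $k_0$ so that this holds for $k\ge k_0$ and $\sum_{k\ge k_0}2^{-d_k}\le1/2$. Choose $b\ge t_{k_0}$ with $2^{-b}\le\gamma/2$. At the first request in scale $k$, Bob gets an interval of measure $2^{-d_k}$ from the Kraft--Chaitin algorithm (one copy is shared by all scales). He runs the algorithm of Lemma~\ref{lem:reserve} in this interval. When it gets stuck, he discards the interval, gets another one, and passes the pending request to it.

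The current intervals, including one that is being asked for, have total measure at most $1/2$. The discarded ones have total measure at most $2^{-b}/\gamma\le1/2$. So the Kraft--Chaitin algorithm never refuses, and Theorem~\ref{thm:density} is proved.

\subsection*{Quiet windows}

It remains to prove Theorem~\ref{thm:oracle}(b). Let $X$ compute strings $z_n$ with $l(z_n)\le n$ and $K(z_n)\ge\lambda(n)+11\log\lambda(n)-O(1)$.

For a natural number $y$, \emph{window $y$} consists of the bit positions $y^2+1,\ldots,(y+1)^2$. Let $f_{n,m}\colon\Omega\to[0,1]$ be the conditional probability of $V_n$ given the first $m$ bits, and put
$$
\Delta_{n,y}=f_{n,(y+1)^2}-f_{n,y^2}.
$$
For fixed $n$ these are martingale differences. They are orthogonal in $L^2(\mu)$, so $\sum_y\|\Delta_{n,y}\|^2\le1$.

\begin{lemma}\label{lem:window}
Let $Y$ be a non-empty set of level $y^2$, and let $Z$ be obtained from $Y$ by prescribing some bits in window $y$. Then
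$$
\bigl(\mu(V_n\mid Z)-\mu(V_n\mid Y)\bigr)^2\mu(Z)\le\|\Delta_{n,y}\|^2 .
$$
\end{lemma}

\begin{proof}
Since $Z$ has level $(y+1)^2$, the average of $f_{n,(y+1)^2}$ over $Z$ is $\mu(V_n\mid Z)$. The prescribed bits are independent of the first $y^2$ bits. So the average of $f_{n,y^2}$ over $Z$ equals its average over $Y$, which is $\mu(V_n\mid Y)$. Now apply the Cauchy--Schwarz inequality to $\int_Z\Delta_{n,y}\,d\mu$.
\end{proof}

The scales $2^j,\ldots,2^{j+1}-1$ form \emph{period $j$}. For each $j\ge1$ we use the oracle to choose a window just before this period. Let $n=t_{2^j-1}/16$, and let $y_j$ be $2^{n+1}$ plus the number with binary expansion $1z_n$. Then $2^{n+1}<y_j<2^{n+2}$ and $t_{2^j}=2^{4n}$, so
\begin{equation}\label{eq:place}
t_{2^j-1}\le y_j^2<(y_j+1)^2\le t_{2^j}.
\end{equation}
The string $z_n$ can be computed from $y_j$, and $\lambda(n)\ge j$ because $n>T_{2^j-1}$. Hence $K(y_j)\ge j+11\log j-O(1)$.

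\begin{lemma}[Quiet windows]\label{lem:quiet}
There are numbers $\beta_b$ tending to $0$ as $b\to\infty$ such that for all $b$ and $j$
$$
\sum_nw_b(n)\,\|\Delta_{n,y_j}\|^2\le\beta_b\,2^{-j}j^{-11}.
$$
\end{lemma}

\begin{proof}
Put $e_b(y)=\sum_nw_b(n)\|\Delta_{n,y}\|^2$. Then $\sum_ye_b(y)\le2^{-b}$. The function $y\mapsto\sum_b2^{b/2}e_b(y)$ therefore has a finite sum, and it is lower semicomputable without any oracle. By the coding theorem, $e_b(y)=O(2^{-b/2}2^{-K(y)})$ with a constant independent of $b$ and $y$. Take $y=y_j$.
\end{proof}

The numbers $y_j$ may be strongly dependent on each other. This does no harm: the bound in Lemma~\ref{lem:window} holds for every set $Y$ of level $y^2$, however it was built from the earlier windows.

\subsection*{Constructing the zones}

Put $\alpha=\delta/4$, $\gamma=\alpha^3/64$, and $r_j=\lceil2\log j\rceil$, so that $j^{-2}/2<2^{-r_j}\le j^{-2}$. Fix $j_0\ge2$ such that $\sum_{j\ge j_0}j^{-2}\le\delta/4$. Take it so large that for all $j\ge j_0$ window $y_j$ has at least $2r_j$ positions, and that for all $j\ge j_0$ and $k\ge2^j$
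\begin{equation}\label{eq:large}
32\cdot2^{-t_k/4}\le\alpha^2,\qquad 2^{-j}/(8j^4)\ge2^{-t_k/2}.
\end{equation}

We construct disjoint sets $R_j$ (\emph{zones}) and $E_j$ (\emph{emergency reserves}) for $j\ge j_0$. Start with $\Omega_{j_0}=\Omega$. Given a set $\Omega_j$ of level $t_{2^j-1}$, proceed as follows.

\begin{itemize}
\item Let $R_j$ be the part of $\Omega_j$ where the first $r_j$ bits of window $y_j$ are zeros.
\item Apply Lemma~\ref{lem:reserve} to $Z=\Omega_j\setminus R_j$ with $k=g=2^j$ and $\rho=j^{-2}$. Let $E_j$ be the resulting set~$Z'$.
\item Put $\Omega_{j+1}=\Omega_j\setminus(R_j\cup E_j)$. This set has level $t_{2^{j+1}-1}$.
\end{itemize}

Step $j$ removes measure at most $2j^{-2}$, so at most $\delta/2$ is ever removed. Thus $\Omega_j$ and $\Omega_j\setminus R_j$ have measure at least $1/2$, and for every rich $n$ the set $V_n$ has density at least $\delta/2$ in both. Together with~\eqref{eq:place} and~\eqref{eq:large}, this justifies the use of Lemma~\ref{lem:reserve}. All rich lengths of period $j$ are suitable for $E_j$, and its algorithm cannot get stuck before serving weight $\gamma2^{-j}j^{-2}/2$. Also $\mu(R_j)\ge j^{-2}/4$.

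Next we cut each zone $R_i$ into slices. For $j\ge i$ put $a_{i,j}=j-i+r_j$. The \emph{address positions} of $R_i$ are the second group of $r_i$ positions in window $y_i$, followed, for each $j>i$, by the first $a_{i,j}-a_{i,j-1}$ positions of window $y_j$. An \emph{$(i,j)$-slice} consists of the sequences in $R_i$ whose first $a_{i,j}$ address bits form a given string, the \emph{address} of the slice. Slices of one zone with incomparable addresses are disjoint. An $(i,j)$-slice $Z$ has level $t_{2^j}$, and
\begin{equation}\label{eq:slice}
\mu(Z)=2^{-a_{i,j}}\mu(R_i)\ge2^{i-j}/(8j^4).
\end{equation}
Its \emph{parent} is the $(i,j-1)$-slice containing it if $j>i$, and $\Omega_i$ if $j=i$. In both cases the parent has level $y_j^2$, and the slice is obtained from it by prescribing bits in window $y_j$. All these sets are $X$-computable and do not depend on $b$.

Say that $n$ \emph{spoils} the pair $(i,j)$ if the density of $V_n$ in some $(i,j)$-slice is smaller than its density in the parent by more than $j^{-2}$. If a rich length $n$ spoils none of $(i,i),\ldots,(i,j)$, then
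\begin{equation}\label{eq:good}
\mu(V_n\mid Z)\ge\delta/2-\delta/4=\alpha\quad\text{for every $(i,j)$-slice $Z$.}
\end{equation}
If $n$ does spoil $(i,j)$, then $\|\Delta_{n,y_j}\|^2\ge2^{i-j}/(8j^8)$ by Lemma~\ref{lem:window} and~\eqref{eq:slice}. By Lemma~\ref{lem:quiet}, the requests for all such $n$ have total weight at most $8\beta_b2^{-i}j^{-3}$. Since $\sum_{j\ge i}j^{-3}\le i^{-2}$ for $i\ge2$, we get
\begin{equation}\label{eq:bad}
\sum\bigl\{w_b(n)\bigm| n\text{ spoils }(i,j)\text{ for some }j\ge i\bigr\}\le8\beta_b\,2^{-i}i^{-2}.
\end{equation}

\subsection*{Strategy for Bob}

Let $b\ge t_{2^{j_0}}$, so that every request belongs to some period $j\ge j_0$. Given a request for a length $n$ in period $j$, Bob looks for the least $i\in[j_0,j]$ such that $n$ spoils none of $(i,i),\ldots,(i,j)$. This is a finite $X$-computable check. He sends the request to $R_i$. If there is no such $i$, he sends it to $E_j$, where it is served by the algorithm that comes with $E_j$.

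Each zone $R_i$ has its own copy of the Kraft--Chaitin algorithm, which issues addresses. For every $j\ge i$ the zone divides the $2^j$ scales of period $j$ into $2^{j-i}$ \emph{groups} of $2^i$ consecutive scales. When a group receives its first request, it asks for an address of length $a_{i,j}$. It then runs the algorithm of Lemma~\ref{lem:reserve} in the corresponding slice, with $g=2^i$ and $\rho=1$. The lemma applies by~\eqref{eq:large} and~\eqref{eq:slice}, and all requests sent to the group are suitable by~\eqref{eq:good}. When the algorithm gets stuck, the group discards the slice, asks for another address, and passes the pending request to the new slice.

\subsection*{Why Bob wins}

The chosen intervals are disjoint by construction. We must check that no emergency reserve gets stuck and that no zone runs out of addresses.

Call the total weight sent to a set its \emph{load}. A length sent to $E_i$ spoils $(i,i)$. A length sent to $R_i$ with $i>j_0$ spoils $(i-1,j)$ for some $j$. By~\eqref{eq:bad}, both loads are at most $64\beta_b2^{-i}i^{-2}$. The load of $R_{j_0}$ is at most $2^{-b}$. So we can fix $b$ such that, for all $i\ge j_0$, the loads of $R_i$ and $E_i$ are at most
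$$
\gamma\,2^{-i}i^{-2}/8 .
$$
This is too little for $E_i$ to get stuck.

Now consider the Kraft sum of the addresses asked for in $R_i$. Each group has at most one current address, counting one that is being asked for. The current addresses therefore contribute at most
$$
\sum_{j\ge i}2^{j-i}\,2^{-a_{i,j}}=\sum_{j\ge i}2^{-r_j}\le1/2 .
$$
A discarded slice with an address of length $a$ has served weight at least
$$
\gamma\,2^{-i}\,2^{-a}\mu(R_i)\ge2^{-a}\cdot\gamma\,2^{-i}i^{-2}/4 .
$$
Comparing this with the load, we see that the discarded addresses also contribute at most $1/2$. So the Kraft sum never exceeds $1$, and every request is served. Theorem~\ref{thm:oracle} is proved.

\medskip

Technical remarks: (1) Recall that a total function $f$ is \emph{diagonally non-computable} (DNC) if $f(e)\ne\varphi_e(e)$ whenever the right-hand side is defined. Suppose $X$ produces complexity $\lambda(n)$. For $n=T_{2^e}$ the string $z_n$ has complexity at least $e-O(1)$, while $K(\varphi_e(e))=O(\log e)$. Reading $z_n$ as a number and correcting finitely many values, we get an $X$-computable DNC function with values below $2^{T_{2^e}+1}$. By Arslanov's completeness criterion, the example in Theorem~\ref{thm:oracle}(a) therefore withstands every incomplete enumerable oracle.

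It also withstands some computably bounded DNC function. Indeed, for every computable non-decreasing unbounded $h\ge2$ there is a computably bounded DNC function that computes no DNC function bounded by $h$. This is a theorem of Ambos-Spies, Kjos-Hanssen, Lempp, and Slaman; see~\cite[Theorem~3.8]{km}.

(2) Randomness is not needed for the repair. There are sequences of effective Hausdorff dimension $1$ that compute no Kurtz random sequence~\cite{km}. Their prefixes have far more complexity than Theorem~\ref{thm:oracle}(b) requires.

(3) The constant $11$ has not been optimized. We do not know whether the term $11\log\lambda(n)$ can be removed altogether.

\section{Acknowledgments}

The set that tries every prohibition, the density lemma, the use of increasing free sets, and the division of Alice's capital among the constants $c$ come from~\cite{ars}. Rounding at a vertex of a polytope is a standard device from discrepancy theory. The use of orthogonality to find a place where densities hardly change is familiar from energy increment proofs of regularity lemmas.

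\begin{thebibliography}{9}

\bibitem{ars}
Mikhail Andreev, Ilya Razenshteyn, Alexander Shen,
\emph{Not every domain of a plain decompressor contains the domain of a prefix-free one}, 2010, \texttt{arxiv:1001.4462}.

\bibitem{cnss}
Cristian S.~Calude, Andr\'e Nies, Ludwig Staiger, Frank Stephan,
Universal recursively enumerable sets of strings. In: \emph{Developments in Language Theory}, Lecture Notes in Computer Science, 5257 (2008), p.~170--182.

\bibitem{gmn}
Noam Greenberg, Joseph S.~Miller, Andr\'e Nies,
\emph{Highness properties close to PA-completeness}, \texttt{arxiv:1912.03016}.

\bibitem{hudelson}
W.~M.~Phillip Hudelson,
Mass problems and initial segment complexity, \emph{Journal of Symbolic Logic}, 79 (2014), \texttt{doi:10.1017/jsl.2013.7}.

\bibitem{km}
Mushfeq Khan, Joseph S.~Miller,
\emph{Forcing with bushy trees}, \texttt{arxiv:1503.08870}.

\bibitem{kms}
Bj{\o}rn Kjos-Hanssen, Wolfgang Merkle, Frank Stephan,
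\emph{Kolmogorov complexity and the Recursion Theorem}, \texttt{arxiv:0901.3933}.

\bibitem{suv}
Alexander Shen, Vladimir A.~Uspensky, Nikolay Vereshchagin,
\emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\end{thebibliography}
\end{document}
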